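\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}

\title{\textbf{On the Rate of PIR Schemes with Sublinear Access and Fixed File Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private information retrieval (PIR) scheme on $N$ servers is measured by its rate, by the fraction $\epsilon$ of the database that each server stores, and by its \emph{access complexity}, the amount of data read in a retrieval relative to the size of the database. Zhang, Yaakobi, Etzion and Schwartz used covering codes to lower the access complexity at rate $(N-K)/N$ by a constant factor. We show that for $2\le K<N$ and $\epsilon>1/(K-1)$, the same rate and storage allow an access complexity which is polynomially small in the number of files, with a file length depending only on $N$ and $K$. We also determine how high the rate can be. Suppose that the file length is fixed, the storage overhead is bounded, and $T$ servers may collude. Then the largest rate at which the access complexity can tend to zero is $(N-2T)/N$ for arbitrary storage, and $(N-K-2T+1)/N$ when each server stores a function of its shares under an $(N,K)$ MDS code, whenever these numbers are positive. The converse allows nonlinear storage, nonlinear answers and adaptive reading.
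\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{private information retrieval (PIR)}, a problem posed by Chor, Goldreich, Kushilevitz and Sudan~\cite{CKGS98}, a user obtains one of $M$ files from $N$ servers while hiding from each server which file it is. The \emph{rate} of a scheme is the length of a file divided by the length of the download. Sun and Jafar~\cite{SJ17} found the optimal rate for replicated storage. For files stored with an $(N,K)$ MDS code, Tajeddine, Gnilke and El Rouayheb~\cite{TGE18} achieve rate $\frac{N-K}{N}$ with a file length independent of $M$, and this rate is optimal as $M\to\infty$~\cite{BU18}. When any $T$ servers may collude, the star product scheme~\cite{FGHK17} has rate $\frac{N-K-T+1}{N}$.

A server in these schemes may have to read all that it stores. Zhang, Yaakobi, Etzion and Schwartz~\cite{ZYES} therefore asked for the tradeoff among the rate $\Omega$, the fraction $\epsilon$ of the database stored on a server, and the \emph{access complexity} $\Delta$, which is the number of bits read divided by the size of the database. Their main theorem~\cite[Sec.~IV-A]{ZYES} states that for $1\le K<N$ and $\epsilon\ge 1/K$ one can asymptotically achieve
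\begin{equation}\label{eq:old}
\Omega=\frac{N-K}{N},\quad
\Delta=\min\Big\{\frac{Nf(K\epsilon)}{\gcd(K,N-K)},\frac NK\Big\}.
\end{equation}
Here $f(\beta)=\beta H_2^{-1}(1/\beta)$ and $H_2$ is the binary entropy function. The proof stores the data of~\cite{TGE18} through a covering code. Answering several queries jointly leads to generalized covering radii~\cite{EFS21}, whose optimal asymptotics were recently determined by Li, Shangguan and Wei~\cite{LSW26}. These methods obey the sphere-covering bound, so for fixed $N$ and $\epsilon$ they read a constant fraction of the database.

Sublinear access is known in the related model of PIR with preprocessing. Beimel, Ishai and Malkin~\cite{BIM04} obtained it with polynomial storage. Henzinger and Ragavan gave two-server schemes which read about $M^{0.82}$ bits of an $M$-bit database, first with quasilinear storage~\cite{HR26} and then with $M+1$ bits per server~\cite{HR26b}. In these information-theoretic schemes the answers have length polynomial in $M$, so the rate tends to zero. We ask which \emph{constant} rates are compatible with sublinear access when the file length does not grow with $M$. The following example shows the idea in the smallest case.

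\begin{example}\label{ex:three}
Let $N=3$ and let the files be bits, indexed by the vectors of weight at most $D=\lfloor 0.501m\rfloor$ in $\F_2^m$. They extend to a multilinear polynomial $P$ of degree at most $D$. Each server stores all $2^m=(1+o(1))M$ values of $P$. To obtain $P(p)$, the user writes $p=u_1+u_2+u_3$ at random. By Lemma~\ref{lem:local} below, $P(p)$ is a linear combination of the values of $P$ on the balls of radius $2D/3$ around $u_1,u_2,u_3$. The user sends $u_j$ to the two servers other than server $j$, and gives these two servers random additive shares of the coefficients for the $j$th ball. A server sees two uniform centers and uniform coefficients. It reads $O(M^{0.92})$ bits and returns one bit, and the three answers add up to $P(p)$. Thus the rate is $1/3$ and $\Delta=O(M^{-0.08})$, whereas \eqref{eq:old} gives $\Delta\approx0.66$ for this rate and storage.
\end{example}

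Our results are as follows.
\begin{itemize}
\item For $2\le K<N$ and $\epsilon>\frac1{K-1}$, the constant $\Delta$ in \eqref{eq:old} can be replaced by $O(M^{-c})$ with $c=\frac{1}{2(N+1)^2}$. The rate and the storage are unchanged, and the file length depends only on $N$ and $K$ (Corollary~\ref{cor:main}). For a given $\epsilon$, this covers every rate in \eqref{eq:old} except the highest one.
\item For fixed file length and bounded $\epsilon$, we find the largest rate at which $\Delta\to0$ is possible against $T$ colluding servers. It is $\frac{N-K-2T+1}{N}$ for storage based on an $(N,K)$ MDS code and $\frac{N-2T}{N}$ for arbitrary storage, whenever these numbers are positive (Theorem~\ref{thm:threshold}).
\item If the $(N,K)$ MDS code of~\cite{ZYES} is kept and the file length is fixed, then no re-encoding of the shares makes $\Delta$ vanish at rate $\frac{N-K}{N}$ with bounded $\epsilon$. In this setting \eqref{eq:old} has the optimal order of decay in $\epsilon$ (Corollary~\ref{cor:order}).
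\end{itemize}

Section~\ref{sec:stat} sets up the model. Section~\ref{sec:rm} describes the encoding which takes the place of the covering code. Section~\ref{sec:main} contains the scheme and the converse, and Section~\ref{sec:concl} lists what is left unresolved.

\section{Problem Statement}\label{sec:stat}

We use the model of~\cite{ZYES}, with collusion added. Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$.

\begin{itemize}
\item The database is $\bfx=(\bfx^1,\dots,\bfx^M)$, with $\bfx^i\in\{0,1\}^L$. Server $n\in[N]$ holds a string $\bfy_n$ of $\epsilon ML$ bits, which is an arbitrary function of $\bfx$. Shorter strings may be padded.
\item A user who wants $\bfx^i$ computes one query for each server from $i$ and from a random variable $U$. This variable takes finitely many values and is independent of $\bfx$.
\item Given its query, server $n$ deterministically reads at most $\delta_nML$ bits of $\bfy_n$, possibly adaptively, and returns $\rho_n$ bits. The user recovers $\bfx^i$ without error from $i$, $U$ and the answers.
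\item The scheme is \emph{$T$-private}, where $T\ge1$, if the joint distribution of the queries to any set of at most $T$ servers does not depend on $i$. The case of~\cite{ZYES} is $T=1$.
\item The download is $\rho=\sum_n\rho_n$, the rate is $\Omega=L/\rho$, and the access complexity is $\Delta=\sum_n\delta_n$. Thus $0<\Delta\le\epsilon N$.
\end{itemize}

The tuple $(\Omega,\Delta,\epsilon)$ is \emph{achievable} if a $1$-private scheme has these parameters.

An $(N,K)$ MDS code maps a file to $N$ \emph{shares} of $L/K$ bits each, any $K$ of which determine the file. We call a scheme \emph{$K$-MDS-based} if, for some such code, every $\bfy_n$ is a function of the $n$th shares of the $M$ files. This function is arbitrary. The schemes behind \eqref{eq:old} are $K$-MDS-based, and every scheme is $1$-MDS-based.

A \emph{low-access family} is a sequence of schemes with $M\to\infty$ in which $N$, $L$ and $\Omega$ are fixed, $\epsilon$ is bounded, and $\Delta\to0$. Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $M$.

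\section{Access Complexity Using Reed--Muller Codes}\label{sec:rm}

A covering code makes every linear query cheaper by a constant factor. We instead make a small family of linear queries cheaper by a polynomial factor. Henzinger and Ragavan~\cite{HR26}, building on~\cite{BIM04,WY07}, had the idea of storing the truth table of a multilinear polynomial and reading its derivatives from Hamming balls. The degree count in Lemma~\ref{lem:local} goes back to Babai, G\'al, Kimmel and Lokam~\cite{BGKL03}. Taking the degree slightly above the middle, so that few monomials are lost, is an idea used by Dvir and Edelman~\cite{DE19}.

Let $\F$ be a finite field of characteristic $2$. Let $B_r\subseteq\F_2^m\subseteq\F^m$ be the set of binary vectors of weight at most $r$. The following fact is standard.

\begin{proposition}\label{prop:ball}
For multilinear $P\in\F[z_1,\dots,z_m]$, the values of $P$ on $B_r$ are obtained from the coefficients of its monomials of degree at most $r$ by an invertible linear map.
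\end{proposition}
\begin{proof}
The value at $w\in\F_2^m$ is the sum of the coefficients of the monomials supported inside $w$. Ordered by weight, this system is triangular with ones on the diagonal.
\end{proof}

\begin{lemma}\label{lem:local}
Let $h\ge3$ be odd, $0\le D\le m$ and $R=\lfloor D(h-1)/h\rfloor$. For all $u_1,\dots,u_h\in\F_2^m$ there are $a_{j,w}\in\F$ such that every multilinear $P$ of degree at most $D$ satisfies
\[
P(u_1+\dots+u_h)=\sum_{j=1}^h\sum_{w\in B_R}a_{j,w}P(u_j+w).
\]
\end{lemma}
\begin{proof}
By linear duality, it suffices to show that if $P$ vanishes on all the balls $u_j+B_R$, then $P(u_1+\dots+u_h)=0$.

The polynomial $P(u_j+z)$ is multilinear in $z$ and vanishes on $B_R$. By Proposition~\ref{prop:ball} it equals $\sum_{k=R+1}^DP_{j,k}(z)$, where $P_{j,k}$ is homogeneous of degree $k$. Take variables $t_1,\dots,t_h$, put $\tau=t_1+\dots+t_h$, and define
\[
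\Phi(t_1,\dots,t_h)=\tau^DP\Big(\tau^{-1}\sum_{l}t_lu_l\Big).
\]
This is a polynomial, all of whose monomials have degree $D$. For each $j$ the argument of $P$ equals $u_j+\tau^{-1}\sum_{l\ne j}t_l(u_l-u_j)$, so
\[
\Phi=\sum_{k=R+1}^D\tau^{D-k}P_{j,k}\Big(\sum_{l\ne j}t_l(u_l-u_j)\Big).
\]
Hence the degree of $\Phi$ in each $t_j$ is at most $D-R-1<D/h$. No monomial of degree $D$ in $h$ variables has this property, so $\Phi=0$. Now set $t_1=\dots=t_h=1$. As $h$ is odd we have $\tau=1$, and $P(u_1+\dots+u_h)=0$ follows.
\end{proof}

For odd $h\ge3$, put
\begin{equation}\label{eq:ch}
c_h=1-H_2\Big(\frac12-\frac1{2h}\Big)>\frac1{2h^2}.
\end{equation}
The inequality follows from $1-H_2(\frac12-x)\ge 2x^2/\ln2$. Cutting the data into blocks gives an encoding for every length $M$.

\begin{theorem}\label{thm:enc}
Fix an odd $h\ge3$ and $0<c<c_h$. There is $c'>0$ such that for all large $M$ there are integers $m,V$, a set $B\subseteq\F_2^m$, addresses $(v_i,p_i)\in[V]\times\F_2^m$ for $i\in[M]$, and a linear map $\Enc:\F^M\to\F^{[V]\times\F_2^m}$ with the following properties.
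\begin{enumerate}
\item[(a)] The entry of $\Enc(b_1,\dots,b_M)$ at $(v_i,p_i)$ is $b_i$.
\item[(b)] For all $u_1,\dots,u_h\in\F_2^m$ there are $a_{j,w}\in\F$ such that, for every $Z$ in the image of $\Enc$ and every $v\in[V]$,
\[
Z\Big(v,\sum_ju_j\Big)=\sum_{j=1}^h\sum_{w\in B}a_{j,w}Z(v,u_j+w).
\]
\item[(c)] $V2^m=M+O(M^{1-c'})$ and $V|B|=O(M^{1-c})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\gamma>0$ so small that $r=(\frac12+\gamma)(1-\frac1h)$ satisfies $r<\frac12$ and $(1-\gamma)(1-H_2(r))\ge c$. Put
\[
m=\lfloor(1-\gamma)\log_2M\rfloor,\qquad D=\lfloor(\tfrac12+\gamma)m\rfloor,
\]
and $V=\lceil M/|B_D|\rceil$. Let $B=B_R$, with $R$ as in Lemma~\ref{lem:local}.

Place the $M$ symbols at distinct addresses in $[V]\times B_D$, and put zeros at the other addresses of this set. By Proposition~\ref{prop:ball}, the values in block $v$ extend uniquely, and linearly, to a multilinear polynomial $P_v$ of degree at most $D$. The encoding is $Z(v,u)=P_v(u)$. Then (a) holds, and (b) is Lemma~\ref{lem:local}.

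The entropy bound on binomial sums gives
\[
2^m-|B_D|\le2^{H_2(1/2-\gamma)m},\qquad |B|\le2^{H_2(r)m}.
\]
Since $V2^m\le M2^m/|B_D|+M^{1-\gamma}$, the first claim of (c) holds with $c'=\min\{\gamma,(1-\gamma)(1-H_2(\frac12-\gamma))\}$. Finally,
\[
V|B|\le V2^m\cdot2^{-(1-H_2(r))m}=O(M^{1-c}).\qedhere
\]
\end{proof}

\section{PIR Rate vs. Access Complexity}\label{sec:main}

We first turn Theorem~\ref{thm:enc} into a PIR scheme of high rate. We then bound the rate of every scheme with short answers and small access complexity, and compare the two results.

\subsection{A scheme with sublinear access}

As in Example~\ref{ex:three}, every center $u_j$ is withheld from a small set $E_j$ of servers. This is replicated secret sharing, used for PIR in~\cite{BI01}. The terms which a server cannot compute are multiplied by a polynomial vanishing at that server, as in the share conversion of~\cite{CDI05}. The coefficients are masked as in~\cite{FGHK17}, and the desired symbols are placed at poles, as in cross-subspace alignment~\cite{JJ20}.

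Let $h\ge3$ be odd. Call $E_1,\dots,E_h\subseteq[N]$ an \emph{$(h,\ell,T)$-cover} if $|E_j|\le\ell$ for all $j$ and every $T$-subset of $[N]$ lies in some $E_j$. Empty sets are allowed. Fix such a cover, and assume that
\[
J=N-K-T-\ell+1\ge1 .
\]
Let $\F$ have order $2^\kappa$, where $\kappa=\lceil\log_2(2N)\rceil$. Choose $2N$ distinct elements $\alpha_1,\dots,\alpha_N,\omega_0,\dots,\omega_{N-1}$ of $\F$. For $k\in[K]$, $s\in[J]$ and $j\in[h]$ define
\[
\beta_{k,s}=\omega_{(k+s)\bmod N},\qquad g_j(\lambda)=\prod_{n\in E_j}(\lambda-\alpha_n).
\]
The $\beta_{k,s}$ are distinct for fixed $k$, and also for fixed $s$. Moreover $g_j(\beta_{k,s})\ne0$.

\emph{Storage.} A file $\bfx^i$ consists of $J$ polynomials $x^i_1(\lambda),\dots,x^i_J(\lambda)$ over $\F$ of degree less than $K$, so $L=JK\kappa$. With the map of Theorem~\ref{thm:enc}, let
\[
Z_s(\,\cdot\,,\cdot\,;\lambda)=\Enc\big(x^1_s(\lambda),\dots,x^M_s(\lambda)\big).
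\]
By linearity, every entry $Z_s(v,u;\lambda)$ is a polynomial of degree less than $K$ in $\lambda$. Server $n$ stores $Z_s(v,u;\alpha_n)$ for all $s,v,u$. These symbols are functions of its Reed--Solomon shares $x^i_s(\alpha_n)$, so the scheme is $K$-MDS-based.

\emph{Queries.} To retrieve $\bfx^i$, the user picks $u_1,\dots,u_h\in\F_2^m$ uniformly subject to $\sum_ju_j=p_i$, and finds the coefficients $a_{j,w}$ of Theorem~\ref{thm:enc}(b). For each index
\[
\nu=(k,s,v,j,w)\in[K]\times[J]\times[V]\times[h]\times B
\]
the user draws an independent uniform polynomial $r_\nu$ over $\F$ of degree less than $T$, and sets
\[
q_\nu(\lambda)=r_\nu(\lambda)+\frac{\mathbf 1[v=v_i]\;a_{j,w}}{g_j(\beta_{k,s})(\lambda-\beta_{k,s})}.
\]
For every $j$ with $n\notin E_j$, server $n$ receives $u_j$ and the values $q_\nu(\alpha_n)$ for all indices $\nu$ with this $j$.

\emph{Answers.} For $k\in[K]$, define the rational function
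\[
F_k(\lambda)=\sum_{s,v,j,w}g_j(\lambda)\,q_{(k,s,v,j,w)}(\lambda)\,Z_s(v,u_j+w;\lambda).
\]
Server $n$ returns $F_1(\alpha_n),\dots,F_K(\alpha_n)$. It can compute these values because the terms with $n\in E_j$ vanish at $\alpha_n$.

\begin{theorem}\label{thm:scheme}
Fix $N,K,T$ and an $(h,\ell,T)$-cover with $J=N-K-T-\ell+1\ge1$, and fix $0<c<c_h$. There is $c'>0$ such that for all large $M$ the above is a $T$-private $K$-MDS-based scheme with $L=JK\lceil\log_2(2N)\rceil$ and
\[
\Omega=\frac JN,\qquad\Delta=O(M^{-c}),\qquad\epsilon=\frac1K+O(M^{-c'}).
\]
\end{theorem}
\begin{proof}
\emph{Recovery.} The product $F_k(\lambda)\prod_{s}(\lambda-\beta_{k,s})$ is a polynomial of degree at most
\[
\ell+(T-1)+(K-1)+J=N-1.
\]
So the $N$ answers determine $F_k$. The residue of $F_k$ at $\beta_{k,s}$ is
\[
\sum_{j,w}a_{j,w}Z_s(v_i,u_j+w;\beta_{k,s})=Z_s(v_i,p_i;\beta_{k,s})
\]
by Theorem~\ref{thm:enc}(b), and this equals $x^i_s(\beta_{k,s})$ by (a). As $k$ varies, the user obtains $x^i_s$ at $K$ distinct points, and hence recovers it.

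\emph{Privacy.} A set of at most $T$ servers lies in some $E_{j_0}$, so it does not receive $u_{j_0}$. The other $h-1$ centers are independent and uniform for every $i$. Now condition on all the centers. The values of each $r_\nu$ at up to $T$ distinct points are independent and uniform. Hence all the values $q_\nu(\alpha_n)$ received by these servers are independent and uniform. The distribution of their queries therefore does not depend on $i$.

\emph{Parameters.} A file has $JK$ symbols and the download has $NK$ symbols. The database has $MJK$ symbols. A server stores $JV2^m$ symbols and reads at most $hJV|B|$ of them, the same ones for all $k$. Theorem~\ref{thm:enc}(c) gives the bounds on $\epsilon$ and $\Delta$.
\end{proof}

Using an MDS code of dimension $K-1$ gives our improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:main}
Fix $2\le K<N$ and $\epsilon>\frac1{K-1}$. For all large $M$, the tuple
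\[
\Big(\Omega=\frac{N-K}N,\ \Delta=O\big(M^{-1/(2(N+1)^2)}\big),\ \epsilon\Big)
\]
is achievable with $L=(K-1)(N-K)\lceil\log_2(2N)\rceil$.
\end{corollary}
\begin{proof}
The $N$ singletons, together with the empty set if $N$ is even, form an $(h,1,1)$-cover with $h\le N+1$. Apply Theorem~\ref{thm:scheme} with $K-1$ in place of $K$, and use \eqref{eq:ch}.
\end{proof}

The same tuple holds for every multiple of this file length, by running the scheme on each part of the files. Larger sets $E_j$ give better exponents. For example, take $N=10$ and $T=1$. The table compares the values of \eqref{eq:old} at $\epsilon=1$, as listed in~\cite{ZYES}, with Theorem~\ref{thm:scheme} for replicated storage, where $\epsilon=1+o(1)$.

\begin{center}
$\begin{array}{cccc}
\Omega&\Delta\text{ in \eqref{eq:old}}&(h,\ell)&\Delta\text{ in Theorem~\ref{thm:scheme}}\\\hline
0.9&5.000&-&-\\\hline
0.8&1.100&(11,1)&O(M^{-0.005})\\\hline
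0.7&1.845&(5,2)&O(M^{-0.029})\\\hline
0.6&0.834&(5,3)&O(M^{-0.029})\\\hline
0.5&0.311&(3,4)&O(M^{-0.081})\\\hline
\end{array}$
\end{center}

The exponents are small, so the gain is an asymptotic one. We show next that no low-access family has the rate of the first row.

\subsection{A lower bound on the access complexity}

Consider any $T$-private scheme, and let $\bfx$ be uniformly distributed. Let $A^i_G$ denote the answers of a set $G$ of servers when $\bfx^i$ is requested. Write $\bfx^{<i}=(\bfx^1,\dots,\bfx^{i-1})$, and define $\bfx^{\le i}$ likewise. Shannon entropy $H$ and mutual information $I$ are measured in bits. Put
\begin{equation}\label{eq:xi}
\xi=2^{\rho+1}\Big(2L\Delta\ln\frac{e\epsilon N}{\Delta}\Big)^{1/4}.
\end{equation}
This quantity does not involve $M$, and it tends to zero along every low-access family.

We show that when $\xi$ is small, the answers of any $2T$ servers carry almost no information on the requested file, even though their queries may reveal its index. The argument adapts the method of Kerenidis and de Wolf~\cite{KdW04} for two-query locally decodable codes, which was extended to longer answers in~\cite{WdW05} and rests on Nayak's entropy argument~\cite{Nay99}. That method bounds the number of possible queries, which is unrestricted here. We observe that small access confines the vectors of the method to a subspace of low dimension, however many queries there are.

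We use two standard facts~\cite[Ch.~5]{Wat18}. For a positive semidefinite matrix $\sigma$ of trace one, let $S(\sigma)=-\tr(\sigma\ln\sigma)$. First, $0\le S(\sigma)\le\ln\operatorname{rank}\sigma$. Second, if $\sigma,\sigma'$ are two such matrices and the range of $\sigma$ lies in that of $\sigma'$, then the quantum Pinsker inequality states that
\begin{equation}\label{eq:pinsker}
\tfrac12\|\sigma-\sigma'\|_1^2\le\tr(\sigma\ln\sigma)-\tr(\sigma\ln\sigma'),
\end{equation}
where $\|\cdot\|_1$ is the trace norm.

\begin{lemma}\label{lem:two}
Let $G\subseteq[N]$ with $|G|\le2T$, and let $W$ be any function of $\bfx$. Then
\[
\frac1M\sum_{i=1}^MI(\bfx^i;A^i_G\mid U,W,\bfx^{<i})\le\xi .
\]
\end{lemma}
\begin{proof}
Split $G$ into disjoint sets $G_1,G_2$ of size at most $T$. Let $\pi^i$ be the distribution of the pair $q=(q_1,q_2)$ of query tuples sent to $G_1$ and $G_2$ when $\bfx^i$ is requested. By privacy, its marginals $\pi_1,\pi_2$ do not depend on $i$. Let $\cQ_1,\cQ_2$ be their supports, and let $a_j(q_j,\bfx)$ be the concatenated answers of $G_j$ to $q_j$. The pair $(a_1,a_2)$ has some fixed length $r\le\rho$.

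For $q\in\cQ_1\times\cQ_2$ and $0\le i\le M$, let $\mu_{i,q}$ be the conditional distribution of $(a_1(q_1,\bfx),a_2(q_2,\bfx))$ given $W$ and $\bfx^{\le i}$. For $s=(s_1,s_2)\in\{0,1\}^r$, write
\[
\hat\mu_{i,q}(s)=\sum_a\mu_{i,q}(a)(-1)^{s\cdot a}.
\]
We fix $s$ in the first three steps.

\emph{Step 1: a subspace of low dimension.} Define a real unit vector $\psi_\bfx$, indexed by the pairs $(j,q_j)$ with $j\in\{1,2\}$ and $q_j\in\cQ_j$, by
\[
\psi_\bfx(j,q_j)=\sqrt{\pi_j(q_j)/2}\;(-1)^{s_j\cdot a_j(q_j,\bfx)}.
\]
Each coordinate is computed by a decision tree of depth at most $t=\Delta ML$ on the $n_0=\epsilon NML$ stored bits. Summing over the leaves expresses it as a real multilinear polynomial of degree at most $t$ in these bits. So all the $\psi_\bfx$ lie in the span of $d$ fixed vectors, one for each monomial, where
\[
d=\sum_{k\le t}\binom{n_0}{k}\le\Big(\frac{en_0}{t}\Big)^t .
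\]
In particular,
\begin{equation}\label{eq:dim}
\frac{\ln d}M\le L\Delta\ln\frac{e\epsilon N}\Delta .
\end{equation}

\emph{Step 2: revealing the files in turn.} Let
\[
\sigma_i=\E\big[\psi_\bfx\psi_\bfx^{\top}\mid W,\bfx^{\le i}\big],\qquad0\le i\le M.
\]
These matrices are positive semidefinite, of trace one, and of rank at most $d$. We have $\E[\sigma_i\mid W,\bfx^{<i}]=\sigma_{i-1}$. So the range of $\sigma_i$ lies in that of $\sigma_{i-1}$, and averaging \eqref{eq:pinsker} gives
\[
\tfrac12\E\|\sigma_i-\sigma_{i-1}\|_1^2\le\E S(\sigma_{i-1})-\E S(\sigma_i).
\]
The sum of the right-hand sides over $i$ is at most $\ln d$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mart}
\frac1M\sum_{i=1}^M\E\|\sigma_i-\sigma_{i-1}\|_1\le\sqrt{\frac{2\ln d}M}.
\end{equation}

\emph{Step 3: Fourier coefficients.} Fix $i$ and a value of $(W,\bfx^{\le i})$. Let $\theta_q\in\{\pm1\}$ be the sign of $\hat\mu_{i,q}(s)-\hat\mu_{i-1,q}(s)$, and define the $\cQ_1\times\cQ_2$ matrix
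\[
C(q_1,q_2)=\frac{\theta_q\,\pi^i(q)}{\sqrt{\pi_1(q_1)\pi_2(q_2)}}.
\]
For real vectors $b_1,b_2$, the Cauchy--Schwarz inequality gives
\[
|b_1^\top Cb_2|^2\le\prod_{j=1}^2\sum_q\pi^i(q)\frac{b_j(q_j)^2}{\pi_j(q_j)}=\|b_1\|^2\|b_2\|^2 .
\]
Thus $\tilde C=\left(\begin{smallmatrix}0&C\\C^\top&0\end{smallmatrix}\right)$ has operator norm at most one. The entry of $\sigma_i$ in row $(1,q_1)$ and column $(2,q_2)$ is $\frac12\sqrt{\pi_1(q_1)\pi_2(q_2)}\,\hat\mu_{i,q}(s)$, and similarly for $\sigma_{i-1}$. Hence
\begin{align}
\E_{q\sim\pi^i}|\hat\mu_{i,q}(s)-\hat\mu_{i-1,q}(s)|
&=\tr\big(\tilde C(\sigma_i-\sigma_{i-1})\big)\nonumber\\
&\le\|\sigma_i-\sigma_{i-1}\|_1 .\label{eq:four}
\end{align}

\emph{Step 4: entropy.} Put
\[
\eta_{i,q}=2^{-r}\sum_s|\hat\mu_{i,q}(s)-\hat\mu_{i-1,q}(s)|.
\]
By \eqref{eq:mart} and \eqref{eq:four}, the mean of $\eta_{i,q}$ over uniform $i$, over $\bfx$ and over $q\sim\pi^i$ is at most $\sqrt{2(\ln d)/M}$. By Fourier inversion, $|\mu_{i,q}(a)-\mu_{i-1,q}(a)|\le\eta_{i,q}$ for every $a$.

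The function $\phi(u)=-u\log_2u$ is concave on $[0,1]$ and vanishes at both ends. So for $|u-u'|=\delta$,
\[
|\phi(u)-\phi(u')|\le\max\{\phi(\delta),\phi(1-\delta)\}\le2\sqrt\delta .
\]
Consequently $H(\mu_{i-1,q})-H(\mu_{i,q})\le2^{r+1}\sqrt{\eta_{i,q}}$. Since $U$ is independent of $\bfx$, the $i$th mutual information in the lemma is the mean of this difference over $\bfx$ and $q\sim\pi^i$. By Jensen's inequality its average over $i$ is at most $2^{r+1}(2(\ln d)/M)^{1/4}$. This is at most $\xi$ by \eqref{eq:dim}.
\end{proof}

Different choices of the side information $W$ now give bounds on the rate and on the storage.

\begin{theorem}\label{thm:converse}
Let $\xi$ be as in \eqref{eq:xi}. Every $T$-private $K$-MDS-based scheme satisfies
\begin{equation}\label{eq:rate}
\Omega\le\frac{(N-K-2T+1)_+}N+\frac{K\xi}\rho .
\end{equation}
Every $T$-private scheme, with arbitrary storage, satisfies
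\begin{equation}\label{eq:general}
\Omega\le\frac{(N-2T)_+}N+\frac\xi\rho,\qquad(N-2T)_+\,\epsilon\ge1-\frac\xi L .
\end{equation}
\end{theorem}
\begin{proof}
Number the servers so that $\rho_1\ge\dots\ge\rho_N$, and let $g=\min\{N,K+2T-1\}$. The servers outside $[g]$ return at most $\rho(N-g)/N$ bits. Since $U$ and the answers determine $\bfx^i$,
\begin{equation}\label{eq:split}
L\le I(\bfx^i;A^i_{[g]}\mid U,\bfx^{<i})+\frac{N-g}N\rho .
\end{equation}

Let $\bfz^i_k$ be the $k$th share of $\bfx^i$. By the MDS property, $\bfx^i\mapsto(\bfz^i_1,\dots,\bfz^i_K)$ is a bijection. So the $\bfz^i_k$ with $i\in[M]$ and $k\in[K]$ are independent and uniform. For $k\in[K]$, let $W_k$ consist of all the shares of the servers in $[K]\setminus\{k\}$. Let $G_k=\{k\}\cup\{K+1,\dots,g\}$, a set of size at most $2T$. Then
\begin{align*}
I(\bfx^i;A^i_{[g]}\mid U,\bfx^{<i})
&=\sum_{k=1}^KI(\bfz^i_k;A^i_{[g]}\mid U,\bfz^i_{<k},\bfx^{<i})\\
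&\le\sum_{k=1}^KI(\bfz^i_k;A^i_{[g]}\mid U,W_k,\bfx^{<i})\\
&\le\sum_{k=1}^KI(\bfx^i;A^i_{G_k}\mid U,W_k,\bfx^{<i}).
\end{align*}
The first inequality holds because $W_k$ contains $\bfz^i_{<k}$ and $\bfz^i_k$ is independent of $(U,W_k,\bfx^{<i})$. The second holds because $\bfz^i_k$ is a function of $\bfx^i$, and $(U,W_k)$ determines the answers of the servers in $[K]\setminus\{k\}$. Averaging \eqref{eq:split} over $i$ and applying Lemma~\ref{lem:two} gives $L\le K\xi+\rho(N-g)/N$, which is \eqref{eq:rate}. The case $K=1$ is the first bound in \eqref{eq:general}.

For the second bound, take $G=[g]$ with $g=\min\{N,2T\}$, and $W=(\bfy_n)_{n>g}$. Then $U$, $W$ and $A^i_G$ determine $\bfx^i$, so the $i$th term in Lemma~\ref{lem:two} equals $H(\bfx^i\mid W,\bfx^{<i})$. By the chain rule,
\[
M\xi\ge H(\bfx\mid W)\ge ML-(N-g)\epsilon ML .\qedhere
\]
\end{proof}

\subsection{The optimal rate for vanishing access}

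The rate of Theorem~\ref{thm:scheme} with $\ell=T$ meets the bound of Theorem~\ref{thm:converse}. Recall that a low-access family has fixed file length and bounded $\epsilon$.

\begin{theorem}\label{thm:threshold}
Fix $N$, $T\ge1$ and $1\le K\le N$.
\begin{enumerate}
\item[(a)] A $T$-private $K$-MDS-based low-access family exists if and only if $N\ge K+2T$. The largest rate of such a family is
\[
\frac{N-K-2T+1}{N}.
\]
This rate is attained with $\Delta=O(M^{-c})$ and $\epsilon=\frac1K+O(M^{-c})$ for some $c>0$.
\item[(b)] With arbitrary storage, a $T$-private low-access family exists if and only if $N>2T$. Among such families the largest rate is $\frac{N-2T}N$, and the smallest value of $\liminf\epsilon$ is $\frac1{N-2T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Along a low-access family $\rho$ is fixed and $\xi\to0$. So Theorem~\ref{thm:converse} gives all the impossibility claims. If $N\ge K+2T$, take all $T$-subsets of $[N]$, and add the empty set if their number is even. This is an $(h,T,T)$-cover, and Theorem~\ref{thm:scheme} completes (a). The choices $K=1$ and $K=N-2T$ attain the two values in (b).
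\end{proof}

The rate in (a) is that of the star product scheme~\cite{FGHK17} with $2T$ colluding servers. The value $1-2T/N$ in (b) is also the optimal download rate of linear homomorphic secret sharing for quadratic polynomials~\cite{FIKW22}. This agrees with our construction, whose answers multiply two shared quantities, the balls and their coefficients.

We close by returning to the storage and rate used in \eqref{eq:old}.

\begin{corollary}\label{cor:order}
Fix $1\le K<N$ and $L$. There is $b=b(N,L)>0$ such that, for every $M$ and $\epsilon$, every $1$-private $K$-MDS-based scheme of rate at least $\frac{N-K}N$ has
\[
\Delta\ge\frac{b}{\ln(e\epsilon N)}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:rate} we have $\xi\ge\rho/(KN)\ge N^{-2}$. As $\rho\le NL$, \eqref{eq:xi} yields
\[
\Delta\ln(e\epsilon N)+\Delta\ln(1/\Delta)\ge2a
\]
for some $a=a(N,L)>0$. So either $\Delta\ln(e\epsilon N)\ge a$, or $\sqrt\Delta\ge\Delta\ln(1/\Delta)\ge a$. The servers together determine the database, so $\epsilon N\ge1$. Hence $b=\min\{a,a^2\}$ works.
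\end{proof}

Since $f(\beta)\sim1/\log_2\beta$ as $\beta\to\infty$, the covering code bound \eqref{eq:old} is optimal for its own storage code up to a factor depending on $N$ and $L$. For $K=1$ this holds among all storage codes.

\section{Conclusion}\label{sec:concl}

At rate $\frac{N-K}N$ with $2\le K<N$ and $\epsilon>\frac1{K-1}$, the access complexity can be made polynomially small in the number of files while the file length stays fixed. For fixed file length and bounded storage overhead, we determined the largest rate which allows vanishing access, both for MDS-based and for arbitrary storage.

Three questions are not settled here. First, for $2\le K\le N-2$ we do not exclude a low-access family of rate $\frac{N-K}N$ with $\frac1K\le\epsilon\le\frac1{K-1}$ whose storage is not $K$-MDS-based. Second, we do not claim that the exponent $c_h$ is optimal. Third, the bound of Theorem~\ref{thm:converse} weakens exponentially with the download, so it gives no information when the files are much longer than $\log M$ bits.

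\begin{thebibliography}{99}

\bibitem{BGKL03}
L. Babai, A. G\'al, P. G. Kimmel, and S. V. Lokam, ``Communication complexity of simultaneous messages,'' \emph{SIAM J. Comput.}, vol.~33, no.~1, pp.~137--166, 2003.

\bibitem{BU18}
K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~3, pp.~1945--1956, 2018.

\bibitem{BI01}
A. Beimel and Y. Ishai, ``Information-theoretic private information retrieval: A unified construction,'' \emph{Proc. ICALP}, 2001.

\bibitem{BIM04}
A. Beimel, Y. Ishai, and T. Malkin, ``Reducing the servers' computation in private information retrieval: PIR with preprocessing,'' \emph{J. Cryptology}, vol.~17, no.~2, pp.~125--151, 2004.

\bibitem{CKGS98}
B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.

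\bibitem{CDI05}
R. Cramer, I. Damg{\aa}rd, and Y. Ishai, ``Share conversion, pseudorandom secret-sharing and applications to secure computation,'' \emph{Proc. TCC}, 2005.

\bibitem{DE19}
Z. Dvir and B. L. Edelman, ``Matrix rigidity and the Croot--Lev--Pach lemma,'' \emph{Theory of Computing}, vol.~15, no.~8, 2019.

\bibitem{EFS21}
D. Elimelech, M. Firer, and M. Schwartz, ``The generalized covering radii of linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, no.~12, pp.~8070--8085, 2021.

\bibitem{FIKW22}
I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, ``On the download rate of homomorphic secret sharing,'' \emph{Proc. ITCS}, 2022.

\bibitem{FGHK17}
R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, pp.~647--664, 2017.

\bibitem{HR26}
A. Henzinger and S. Ragavan, ``Two-server private information retrieval in sublinear time and quasilinear space,'' \emph{Proc. EUROCRYPT}, 2026. IACR ePrint 2025/2008.

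\bibitem{HR26b}
A. Henzinger and S. Ragavan, ``Doubly-efficient private information retrieval from modular forms,'' arXiv:2611.11859, 2026.

\bibitem{JJ20}
Z. Jia and S. A. Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' \emph{IEEE Trans. Inform. Theory}, vol.~66, no.~12, 2020.

\bibitem{KdW04}
I. Kerenidis and R. de Wolf, ``Exponential lower bound for 2-query locally decodable codes via a quantum argument,'' \emph{J. Comput. Syst. Sci.}, vol.~69, no.~3, pp.~395--420, 2004.

\bibitem{LSW26}
H. Li, C. Shangguan, and H. Wei, ``The optimal asymptotic rate of generalized covering codes,'' arXiv:2608.24856, 2026.

\bibitem{Nay99}
A. Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' \emph{Proc. FOCS}, 1999.

\bibitem{SJ17}
H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

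\bibitem{TGE18}
R. Tajeddine, O. W. Gnilke, and S. El Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~11, pp.~7081--7093, 2018.

\bibitem{Wat18}
J. Watrous, \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{WdW05}
S. Wehner and R. de Wolf, ``Improved lower bounds for locally decodable codes and private information retrieval,'' \emph{Proc. ICALP}, 2005.

\bibitem{WY07}
D. Woodruff and S. Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol.~37, no.~4, pp.~1046--1056, 2007.

\bibitem{ZYES}
Y. Zhang, E. Yaakobi, T. Etzion, and M. Schwartz, ``On the access complexity of PIR schemes,'' arXiv:1804.02692, 2018.

\end{thebibliography}
\end{document}
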